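# Pervasive Factors and the Sharp Boundary for Root-$T$ Inference in Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the slope surface of a function-on-function regression with an infinite-dimensional regressor admits parametric inference, without restricting its predictive directions to be principal components. Two conditions are necessary: the slope must have finite rank, and its response loadings must be pervasive, meaning that the factors can be recovered from the response curve. If the regressor eigenvalues decay like $j^{-a}$, the predictive directions have smoothness $\gamma$, and the loadings are pervasive of order $\nu$, then the minimax rate in Hilbert–Schmidt norm is
$$T^{-1/2}+T^{-\gamma}+T^{-\gamma(1+\nu)/(2\gamma+a+1)}.$$
The classical rate is the case $\nu=0$. Least squares on the true factors can be matched to first order, uniformly over the model, if and only if $\gamma>1/2$ and $2\gamma\nu>a+1$. One data-driven estimator does so throughout this region and attains the minimax rate up to logarithms elsewhere. In that region it is asymptotically normal and yields simultaneous confidence bands without a correction for generated regressors. The results allow for non-Gaussian, heteroskedastic and serially dependent data.

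## 1 Introduction

Electricity prices, yield curves and income distributions are observed as sequences of curves. Function-on-function regression relates two such sequences through a slope surface, and interpreting that surface requires confidence bands. These are hard to obtain because estimating the slope is an ill-posed inverse problem. The minimax rates are nonparametric and are the same for scalar and functional responses (Hall & Horowitz, 2007; Imaizumi & Kato, 2018). Spectral cut-off and Tikhonov estimators generally have no nondegenerate limit in norm (Cardot et al., 2007; Crambes & Mas, 2013; Babii, 2020). The bands of Dette and Tang (2024) shrink at a nonparametric rate.

Otto and Winter (2025) propose to restore root-$T$ inference by assuming that finitely many factors carry all predictive information. They read the predictive directions off the cross-covariance operator. This requires more than finite rank: the directions must span an invariant subspace of the regressor covariance (Section 2.1). Invariance also underlies envelope methods (Cook et al., 2013; Zhang et al., 2018). Finite rank alone cannot suffice, since every regression with a scalar response has rank at most one. This leaves open when a finite factor structure permits root-$T$ inference if the directions are unrestricted smooth functions.

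We show that the answer depends on how the factors enter the response. A response curve has infinitely many coordinates, all driven by the same few factors, and a suitable linear filter may retain the factors while cancelling the error. This is the functional form of pervasiveness in approximate factor models (Chamberlain & Rothschild, 1983). If the loadings are pervasive of order $\nu$, a filter learned from $T$ curves can reduce the error variance to about $T^{-\nu}$. The inverse problem remains ill-posed, but its noise level vanishes.

We prove that finite rank and pervasiveness are both necessary (Theorem 1). We then construct the filter and a slope estimator (Theorems 2 and 3), and derive a central limit theorem and confidence sets (Theorem 4). Matching lower bounds give the minimax rate and the exact boundary for inference as if the factors were observed (Theorem 5). Loadings as rough as a typical error curve have $\nu=1$. For them, the usual smoothness condition of the principal components literature already implies the central limit theorem.

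Several ingredients have precedents. Our pervasiveness condition is the regression counterpart of the condition for near-perfect classification of Delaigle and Hall (2012). In finite dimensions, Ma and Li (2020) show that canonical directions are easier to estimate when the canonical correlations approach one. Our filter is a regularized version of the factor scores of Bartlett (1937), and the negligibility of factor estimation parallels Bai and Ng (2006). Kargin and Onatski (2008) use low-rank predictive factors for curve forecasting. To our knowledge, the minimax rate, the boundary and the central limit theorem below are new.

**Notations.** Let $H$ be a separable, infinite-dimensional real Hilbert space, such as $L^2([0,1])$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathcal S}$ the Hilbert–Schmidt norm, $\operatorname{Im}$ the range, and $\preceq$ the semidefinite order. We write $V+\mu$ for $V+\mu I$ and $x\otimes y$ for the map $z\mapsto\langle y,z\rangle x$. Further, $\operatorname{Cov}(\xi,\zeta)=E[(\xi-E\xi)\otimes(\zeta-E\zeta)]$, and hats denote sample versions centered at sample means. A list of $K$ functions is identified with an operator $\mathbb R^K\to H$. Constants in $\lesssim$ and $\asymp$ depend only on the constants in Assumptions 1–3.

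## 2 Function-on-function regression problem

We observe $H$-valued variables satisfying
$$Y_t=\alpha+\beta X_t+u_t,\qquad t=1,\dots,T,\tag{1}$$
where $\beta$ is a Hilbert–Schmidt operator. In $L^2([0,1])$ this means $(\beta X_t)(r)=\int\beta(r,s)X_t(s)\,ds$. Several functional regressors can be stacked into $X_t$, and lagged responses are admissible. Let $\Gamma$, $\Sigma$ and $\Lambda$ be the covariance operators of $X_t$, $u_t$ and $Y_t$, and let $C=\operatorname{Cov}(X_t,Y_t)$. Fix a constant $L\ge1$.

**Assumption 1 (Exogeneity and weak dependence).** The process $Z_t=(X_t-EX_t,u_t)$ is strictly stationary and square integrable. For some $q>4$ and $\varphi>q/(q-4)$:

(a) $E[u_t\mid X_t,Z_{t-1},Z_{t-2},\dots]=0$;

(b) $(E|\langle z,Z_t\rangle|^q)^{1/q}\le L(E\langle z,Z_t\rangle^2)^{1/2}$ for all $z\in H\times H$;

(c) the absolute regularity coefficients of $(Z_t)$ satisfy $\varrho(k)\le Lk^{-\varphi}$.

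**Assumption 2 (Spectra).** Let $(\kappa_j,\phi_j)$ and $(\sigma_j,e_j)$ be the eigenpairs of $\Gamma$ and $\Sigma$ with positive eigenvalues, in nonincreasing order. For some $a,c>1$ and all $j\ge1$,
$$L^{-1}j^{-a}\le\kappa_j\le Lj^{-a},\qquad L^{-1}j^{-c}\le\sigma_j\le Lj^{-c}.$$

No gaps between eigenvalues are required. A slope of rank $K$ can be written as
$$\beta=B\Psi^*=\sum_{l=1}^K b_l\otimes\psi_l,\tag{2}$$
with linearly independent *loadings* $B=(b_1,\dots,b_K)$ and orthonormal *directions* $\Psi=(\psi_1,\dots,\psi_K)$. For identification, the directions lie in $\overline{\operatorname{Im}\Gamma}$. The factors $F_t=\Psi^*(X_t-EX_t)$ have the invertible covariance matrix $Q=\Psi^*\Gamma\Psi$, and
$$Y_t=EY_t+BF_t+u_t.\tag{3}$$

### 2.1 Finite rank with invariant directions

Under (2), $C=\Gamma\Psi B^*$ has rank $K$ and range $\operatorname{Im}(\Gamma\Psi)$. Consider an estimator whose directions are the first $K$ left singular functions of the sample cross-covariance operator. Their span converges to $\operatorname{Im}C$. The estimator can therefore be consistent only if
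$$\operatorname{Im}(\Gamma\Psi)=\operatorname{Im}\Psi,$$
that is, only if $\operatorname{Im}\Psi$ is spanned by $K$ eigenfunctions of $\Gamma$. In the December 2026 version of Otto and Winter (2025), their Assumption 2.1(d) secures this property. It fails, for example, if $K=1$, $\psi_1\propto\phi_1+\phi_2$ and $\kappa_1\ne\kappa_2$. We do not impose it.

### 2.2 Finite rank with unrestricted directions

We call the loadings *pervasive* if
$$\operatorname{Im}\beta\cap\operatorname{Im}\Sigma^{1/2}=\{0\}.\tag{4}$$
For Gaussian errors, $\operatorname{Im}\Sigma^{1/2}$ is the Cameron–Martin space. Let $\mathcal E$ be the set of operators $b\otimes g$ with $b\in\operatorname{Im}\beta$ or $g\in\operatorname{Im}\beta^*$. Adding such an operator to $\beta$ changes one direction or one loading and does not increase the rank.

**Theorem 1 (Necessity).** *Let $(X_t)$ and $(u_t)$ be independent i.i.d. Gaussian sequences with $\Gamma$ of infinite rank and $\Sigma\neq0$. Suppose that $\beta$ has infinite rank or that (4) fails. Then, for every $M>0$, there is $G\in\mathcal E$ such that, for every $T$ and every estimator $\widetilde\beta$,*
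$$\max_{\beta'\in\{\beta,\ \beta+G/\sqrt T\}}P_{\beta'}\big(\sqrt T\|\widetilde\beta-\beta'\|_{\mathcal S}>M\big)\ge\tfrac14 .$$
*If (4) fails, one can take $G=b\otimes g$ with $g$ an eigenfunction of $\Gamma$.*

Thus no regular root-$T$ estimator exists unless both conditions hold, even when $\Gamma$ and $\Sigma$ are known.

## 3 Pervasive functional factor regression

To quantify (4), consider filters $W:\mathbb R^K\to H$ with $B^*W=I_K$. By (3), they satisfy $W^*(Y_t-EY_t)=F_t+W^*u_t$. For $\mu>0$, define
$$\Delta(\mu)=\min_{B^*W=I_K}\operatorname{tr}\big(W^*(\Sigma+\mu)W\big)=\operatorname{tr}\big[(B^*(\Sigma+\mu)^{-1}B)^{-1}\big].\tag{5}$$
The minimizer is the generalized least squares filter $W_\mu=(\Sigma+\mu)^{-1}B(B^*(\Sigma+\mu)^{-1}B)^{-1}$.

**Assumption 3 (Factor structure).** The slope has the form (2). For some $\gamma>0$ and $\nu\in[0,c]$:

(a) $1\le K\le L$, and the singular values of $B$ lie in $[L^{-1},L]$;

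(b) $\sum_j j^{2\gamma}\langle\psi_l,\phi_j\rangle^2\le L$ for $l=1,\dots,K$;

(c) $\Delta(k^{-c})\le Lk^{-\nu}$ for all integers $k\ge1$.

For large $L$, part (c) with $\nu=0$ is no restriction. Values $\nu>c$ cannot occur, because $\Delta(\mu)\ge\mu/\|B\|^2$.

**Lemma 1.** *Let Assumption 2 and (2) hold.*

*(a) Condition (4) holds if and only if $\Delta(\mu)\to0$ as $\mu\downarrow0$.*

*(b) Let $B=B_0+\epsilon G$, where $B_0$ is arbitrary, $\epsilon>0$, and the columns of $G$ are independent draws from $\mathcal N(0,\Sigma)$. Then $\Delta(k^{-c})=O(k^{-1})$ almost surely.*

For a deterministic example, let $u_t$ be Brownian motion, and let a single factor act only after a point $r_0\in(0,1)$, so that $b_1=1_{[r_0,1]}$. Then
$$\sum_{j\le k}\frac{\langle b_1,e_j\rangle^2}{\sigma_j}=\sum_{j\le k}2\cos^2\big((j-\tfrac12)\pi r_0\big)=k+O(1),$$
and part (c) again holds with $\nu=1$.

Let $\mathcal P$ be the class of all laws satisfying Assumptions 1–3 with fixed constants. Its difficulty is governed by the exponent
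$$\theta=\gamma\min\Big\{1,\ \frac{1+\nu}{2\gamma+a+1}\Big\}.$$
Note that
$$\theta>\tfrac12\iff\gamma>\tfrac12\ \text{ and }\ 2\gamma\nu>a+1.\tag{6}$$

## 4 Estimation

Let $n=\lfloor T/5\rfloor$. For $i=1,2,3$, block $i$ consists of the observations $2(i-1)n<t\le(2i-1)n$, so adjacent blocks are $n$ observations apart. A subscript $i$ on a sample covariance indicates its block. Sample covariances without a subscript use all $T$ observations.

Let $m$ be any integer sequence with $n/\log n\le m=o(n)$. The default is $m=\lceil n/\log n\rceil$. Estimators are set to zero if a required inverse does not exist. In Theorems 2 and 3, all probability statements hold uniformly over $\mathcal P$.

### 4.1 Primitives

Let $x_t\in\mathbb R^m$ be the scores of $X_t$ on the first $m$ eigenfunctions of $\widehat\Gamma_1$.

On block 2, let $\widehat K$ be the number of singular values of $\widehat C_2$ above $T^{-1/4}$. Let $\widehat\Phi$ collect the corresponding left singular functions, and put $\widetilde B=\widehat C_2^*\widehat\Phi$. The variables $\widehat\Phi^*X_t$ are the factors of Otto and Winter (2025), which serve here only to normalize the filter.

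Still on block 2, regress $Y_t$ on a constant and $x_t$, and let $\widehat R$ be the sample covariance operator of the residuals. With $\widehat\mu$ the $m$-th eigenvalue of $\widehat\Lambda_2$, define
$$\widehat S=\widehat R+\widehat\mu,\qquad \widehat W=\widehat S^{-1}\widetilde B(\widetilde B^*\widehat S^{-1}\widetilde B)^{-1},\qquad\widehat\delta=\operatorname{tr}(\widehat W^*\widehat S\widehat W).$$
Writing $A=B^*\widehat W$, the filtered response satisfies
$$\widehat W^*Y_t=\widehat W^*\alpha+(\Psi A)^*X_t+\widehat W^*u_t.\tag{7}$$

**Theorem 2 (Primitives).** *Let $\nu'=\min\{\nu,\ a+2\gamma,\ 2a\}$. Under Assumptions 1–3:*

*(a) with probability tending to one, $\widehat K=K$, $\|A\|+\|A^{-1}\|\lesssim1$ and $\operatorname{tr}(\widehat W^*\Sigma\widehat W)\lesssim\widehat\delta$;*

*(b) $\widehat\delta=O_P(m^{-\nu'})$.*

Hence (7) is a regression with the same predictive subspace as (1), and its error variance is bounded by a multiple of the observable quantity $\widehat\delta$.

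### 4.2 Number of components

Let $(\widehat\kappa_j,\widehat\phi_j)$ be the eigenpairs of $\widehat\Gamma_3$. Principal components regression applied to (7) gives
$$\widehat\Psi_p=\sum_{j=1}^p\widehat\kappa_j^{-1}(\widehat\phi_j\otimes\widehat\phi_j)\,\widehat C_3\widehat W,\qquad p\le m.$$
We choose $p$ by the method of Goldenshluger and Lepski (2011). Let $\mathcal G$ be the set of powers of two in $[1,m]$, and put $v(p)=(\log T)^2\{\widehat\delta p/(T\widehat\kappa_p)\}^{1/2}$. Then $\widehat p$ minimizes
$$\operatorname{crit}(p)=\max_{p'\in\mathcal G,\ p'\ge p}\big\{\|\widehat\Psi_{p'}-\widehat\Psi_p\|_{\mathcal S}-2v(p')\big\}_++2v(p)$$
over $\mathcal G$.

### 4.3 Least squares estimator

For $G:\mathbb R^K\to H$, regressing $Y_t$ on a constant and $G^*X_t$ in the full sample gives the slope
$$\mathcal L(G)=\widehat C^*G(G^*\widehat\Gamma G)^{-1}G^*.$$
Put $\widehat\beta_p=\mathcal L(\widehat\Psi_p)$. Our estimator is $\widehat\beta=\widehat\beta_{\widehat p}$, which uses none of $K,a,c,\gamma,\nu,L$. Its benchmark is the infeasible estimator $\widehat\beta^{\,\mathrm{or}}=\mathcal L(\Psi)$ based on the true factors.

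**Theorem 3 (Least squares).** *Under Assumptions 1–3, $\|\widehat\beta^{\,\mathrm{or}}-\beta\|_{\mathcal S}=O_P(T^{-1/2})$. Moreover, there is $\epsilon>0$ such that:*

*(a) for $p_0=\lceil m^{(1+\nu')/(2\gamma+a+1)}\rceil$,*
$$\|\widehat\beta_{p_0}-\widehat\beta^{\,\mathrm{or}}\|_{\mathcal S}=O_P\big(m^{-\theta}+T^{-1/2-\epsilon}\big);$$

*(b) for the data-driven estimator,*
$$\|\widehat\beta-\widehat\beta^{\,\mathrm{or}}\|_{\mathcal S}=O_P\big((\log T)^2\{m^{-\theta}+T^{-1/2-\epsilon}\}\big).$$

If $\theta>1/2$, the last bound is $o_P(T^{-1/2})$. Estimating $K$ unknown functions through an ill-posed problem then has no first-order cost.

For inference, put $\chi_t=u_t\otimes\Psi Q^{-1}F_t$. With $\widehat\Psi=\widehat\Psi_{\widehat p}$ and $\widehat u_t=Y_t-\overline Y-\widehat\beta(X_t-\overline X)$, its sample version is
$$\widehat\chi_t=\widehat u_t\otimes\widehat\Psi(\widehat\Psi^*\widehat\Gamma\widehat\Psi)^{-1}\widehat\Psi^*(X_t-\overline X).$$

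**Theorem 4 (Inference).** *Let Assumptions 1–3 hold with $\theta>1/2$.*

*(a) In Hilbert–Schmidt norm, $\sqrt T(\widehat\beta-\beta)\xrightarrow{d}\mathbb G$, where $\mathbb G$ is centered Gaussian with the covariance of $\chi_t$.*

*(b) Let $|\cdot|_\circ$ be a continuous seminorm on the Hilbert–Schmidt operators with $P(|\mathbb G|_\circ>0)>0$. For $\pi\in(0,1)$, let $\widehat z_\pi$ be the conditional $\pi$-quantile of $|T^{-1/2}\sum_t\omega_t\widehat\chi_t|_\circ$ given the data, where the $\omega_t$ are independent standard normal multipliers. Then*
$$P\big(\sqrt T\,|\widehat\beta-\beta|_\circ\le\widehat z_\pi\big)\to\pi.$$

The limiting covariance is the heteroskedasticity-robust covariance of a regression on observed factors. No long-run covariance has to be estimated.

### 4.4 Practical implementation

The choice $H=L^2([0,1])$ gives confidence balls and intervals for integrals of the slope surface. For simultaneous bands, take $H$ to be the Sobolev space $W^{1,2}([0,1])$, which has a bounded reproducing kernel $k$. Represent an observed regressor curve $X_t^0$ by $X_t=\int k(\cdot,s)X^0_t(s)\,ds$. Then $\langle g,X_t\rangle=\int g(s)X_t^0(s)\,ds$, so the surface $\beta(r,s)=\sum_lb_l(r)\psi_l(s)$ is unchanged. Moreover,
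$$\sup_{r,s}|\beta(r,s)|\le\sup_rk(r,r)\,\|\beta\|_{\mathcal S}.$$
If the assumptions of Theorem 4 hold in this space, the theorem applies to the supremum norm. The band $\widehat\beta(r,s)\pm\widehat z_\pi/\sqrt T$ then covers the entire surface with asymptotic probability $\pi$.

## 5 Optimality

Define the minimax error
$$\mathcal R_T=\inf\Big\{x>0:\ \inf_{\widetilde\beta}\sup_{P\in\mathcal P}P\big(\|\widetilde\beta-\beta\|_{\mathcal S}>x\big)\le\tfrac14\Big\},$$
where $\widetilde\beta$ ranges over all estimators.

**Theorem 5 (Minimax rate and boundary).** *Let $a,c>1$, $\gamma>0$ and $\nu\in[0,c]$, and let $L$ be sufficiently large.*

*(a) $\mathcal R_T\asymp T^{-\min\{1/2,\,\theta\}}$.*

*(b) An estimator satisfying $\sqrt T\|\widetilde\beta-\widehat\beta^{\,\mathrm{or}}\|_{\mathcal S}\to0$ in probability, uniformly over $\mathcal P$, exists if and only if $\gamma>1/2$ and $2\gamma\nu>a+1$. In that case $\widehat\beta$ is such an estimator.*

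*The lower bounds already hold for i.i.d. Gaussian data with $K=1$ and known $\Gamma$.*

For $\nu=0$ we recover the classical rate $T^{-\gamma/(2\gamma+a+1)}$. For $\nu=1$ this rate is squared until it reaches $T^{-1/2}$, and (6) becomes $\gamma>(a+1)/2$. For a slope of finite rank, Assumption 1 of Imaizumi and Kato (2018) implies our smoothness condition for some such $\gamma$. There is no conflict with their lower bound, whose alternatives are Cameron–Martin shifts and hence violate (4).

For the same reason, the usual lower bound argument fails when $\nu>0$. The factors are then almost surely functions of the response, and Gaussian laws with different predictive subspaces are mutually singular. Our proof mixes over error covariances. It hides the exact filter in an unknown combination of $2T+2$ error coordinates, too many to learn from $T$ observations.

## 6 Conclusion

A finite number of predictive factors can deliver parametric inference on the slope surface without any invariance restriction. The deciding quantity is the product of the smoothness of the directions and the pervasiveness of the loadings. Above the boundary (6), the factors may be treated as observed. On or below it, no estimator has this property uniformly.

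Our results assume exactly finite rank, polynomially decaying spectra and fully observed curves. The last condition matters, because pervasiveness cannot hold on a fixed finite grid with a nonsingular error covariance. We have not studied finite-sample performance, and we provide no test of condition (6).

## A Appendix

### A.1 Proof of Theorem 1

Since $\Gamma$ is compact, every infinite-dimensional subspace contains elements $g$ with $\langle g,\Gamma g\rangle\le1$ and arbitrarily large norm. If $\beta$ has infinite rank, take such a $g$ in $\operatorname{Im}\beta^*$ and any nonzero $b\in\operatorname{Im}\Sigma^{1/2}$. If (4) fails, take a nonzero $b$ in the intersection and $g=\kappa_j^{-1/2}\phi_j$ with $j$ large. In both cases we can arrange that $\|\Sigma^{-1/2}b\|=1$ and that $G=b\otimes g$ satisfies $\|G\|_{\mathcal S}>2M$.

By the Cameron–Martin formula, the Kullback–Leibler divergence between the samples under $\beta$ and $\beta+G/\sqrt T$ is $\frac12\|\Sigma^{-1/2}b\|^2\langle g,\Gamma g\rangle\le\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$. No estimate lies within $M/\sqrt T$ of both slopes, so the two error probabilities sum to at least $\frac12$. ∎

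### A.2 Proof of Lemma 1

**Part (a).** As $\mu\downarrow0$, the form $\langle Bx,(\Sigma+\mu)^{-1}Bx\rangle$ increases, and its limit is finite exactly when $Bx\in\operatorname{Im}\Sigma^{1/2}$. By monotonicity and compactness of the unit sphere of $\mathbb R^K$, the smallest eigenvalue of $B^*(\Sigma+\mu)^{-1}B$ diverges if and only if (4) holds. Now apply (5).

**Part (b).** Let $M_k$ be the $k\times K$ matrix with rows $\sigma_j^{-1/2}(B^*e_j)'$. Assumption 2 gives
$$B^*(\Sigma+k^{-c})^{-1}B\succeq(1+L)^{-1}M_k'M_k.$$
The matrix $M_k$ is a deterministic matrix plus $\epsilon$ times a standard Gaussian one. Apply a projection of rank $k-K$ that annihilates the deterministic part. This shows that $M_k'M_k$ dominates $\epsilon^2$ times a standard $K\times K$ Wishart matrix with $k-K$ degrees of freedom. The smallest eigenvalue of the latter exceeds $k/2$, except with probability exponentially small in $k$. The Borel–Cantelli lemma completes the proof. ∎

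### A.3 Auxiliary lemmas

Assumptions 1–3 hold throughout. We use three elementary facts.

1. If a covariance operator $V$ has eigenvalues of order $j^{-d}$ with $d>1$, and $\tau\asymp p^{-d}$ with $p\ge1$, then $\operatorname{tr}V(V+\tau)^{-1}\lesssim p$.
2. By Weyl's inequalities, $\Lambda=\Sigma+BQB^*$ has eigenvalues of order $j^{-c}$.
3. The smallest eigenvalue of $Q$ is bounded away from zero. Indeed, by Assumption 3(b), every unit vector in $\operatorname{Im}\Psi$ has at least half of its squared norm in the first $j_0$ coordinates, for a constant $j_0$.

A *linear image* of $Z_t$ is its image under a deterministic bounded linear map into a separable Hilbert space. In this subsection, sample moments refer to any $n$ consecutive observations.

**Lemma 2.** *For linear images $\xi_t$ and $\zeta_t$ of $Z_t$, we have $E\|\overline\xi\|^2\lesssim E\|\xi_t\|^2/n$ and*
$$E\|\widehat{\operatorname{Cov}}(\xi,\zeta)-\operatorname{Cov}(\xi,\zeta)\|_{\mathcal S}\lesssim\big(E\|\xi_t\|^2\,E\|\zeta_t\|^2/n\big)^{1/2}.$$

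*Proof.* First let $\xi_t$ and $\zeta_t$ be scalar. The covariance inequality of Davydov (1968) and Assumption 1(b) give, for $k\ge1$,
$$|\operatorname{Cov}(\xi_0\zeta_0,\xi_k\zeta_k)|\lesssim\varrho(k)^{1-4/q}\big(E|\xi_0\zeta_0|^{q/2}\big)^{4/q}\lesssim\varrho(k)^{1-4/q}E\xi_0^2\,E\zeta_0^2.$$
These bounds are summable by Assumption 1(c). Hence $\operatorname{Var}(n^{-1}\sum_t\xi_t\zeta_t)\lesssim E\xi_0^2E\zeta_0^2/n$, and likewise $E\overline\xi^2\lesssim E\xi_0^2/n$. In the general case, sum over orthonormal coordinates and bound the centering term $\overline\xi\otimes\overline\zeta$ by the Cauchy–Schwarz inequality. ∎

The next lemma combines a truncation argument in the spirit of Koltchinskii and Mendelson (2015) with coupling. It permits any effective dimension $o(n)$ under polynomial mixing.

**Lemma 3.** *Let $\xi_t$ be a linear image of $Z_t$ with covariance $V$ and sample covariance $\widehat V$. Let $D\succeq0$ be bounded and deterministic, with $V+D$ boundedly invertible, and put $N=\operatorname{tr}V(V+D)^{-1}$. For every integer $\ell\ge1$,*
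$$P\big(\widehat V+D\not\succeq\tfrac12(V+D)\big)\lesssim\sqrt{\ell N/n}+\varrho(\ell).$$
*In particular, this probability tends to zero if $N=o(n)$.*

*Proof.* We may assume $N\le n$. Put $\eta_t=(V+D)^{-1/2}\xi_t$, so that $E\|\eta_t\|^2=N$ and $E\langle z,\eta_t\rangle^2\le1$ for $\|z\|\le1$. Let $f(x)=\min(x^2,M^2)$ with $M=2L^2$. Since $x^2-f(x)\le x^4/M^2$, Assumption 1(b) gives $E\langle z,\eta_t\rangle^2-Ef(\langle z,\eta_t\rangle)\le\frac14$. Therefore
$$\sup_{\|z\|\le1}\big\{E\langle z,\eta_t\rangle^2-\widehat{\operatorname{Var}}\langle z,\eta\rangle\big\}\le\tfrac14+\mathcal Z+\|\overline\eta\|^2,$$
where
$$\mathcal Z=\sup_{\|z\|\le1}\frac1n\sum_t\big\{Ef(\langle z,\eta_t\rangle)-f(\langle z,\eta_t\rangle)\big\}\ge0.$$
The desired operator inequality holds whenever $\mathcal Z+\|\overline\eta\|^2\le\frac14$.

Split the indices into residue classes modulo $\ell$, of sizes $n_1,\dots,n_\ell$. By the coupling lemma of Berbee (1979), applied successively, the variables in one class can be replaced by independent copies, each differing from its original with probability at most $\varrho(\ell)$. Because $0\le f\le M^2$, these replacements cost at most $M^2\varrho(\ell)$ in $E\mathcal Z$.

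The function $f$ is $2M$-Lipschitz and vanishes at zero. For a class of independent variables, symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected supremum of the sum by a constant times $E\|\sum_t\varepsilon_t\eta_t\|\le\sqrt{n_iN}$, where the $\varepsilon_t$ are random signs. Summing over classes gives $E\mathcal Z\lesssim\sqrt{\ell N/n}+\varrho(\ell)$. Lemma 2 gives $E\|\overline\eta\|^2\lesssim N/n$, and Markov's inequality finishes the proof. ∎

**Lemma 4.** *With probability tending to one, the eigenvalues of $\widehat\Gamma$ satisfy $\widehat\kappa_j\asymp j^{-a}$ for all $j\le m+1$, and*
$$\Gamma+\tau\preceq2(\widehat\Gamma+\tau)\quad\text{for all }\tau\ge\kappa_{m+1}/2.\tag{8}$$
*Likewise, with probability tending to one, the $j$-th eigenvalue of $\widehat\Lambda$ is of order $j^{-c}$ for all $j\le m+1$.*

*Proof.* Lemma 3 with $D=(\kappa_{m+1}/2)I$ gives (8). The min–max principle then yields $\widehat\kappa_j\ge\kappa_j/4$ for $j\le m+1$.

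For the upper bound, put $t_i=\sum_{j>i}\kappa_j$ and $\widehat t_i=\sum_{j>i}\langle\phi_j,\widehat\Gamma\phi_j\rangle$. Lemma 2, applied to each coordinate, gives $E|\widehat t_i-t_i|\lesssim t_i/\sqrt n$. With probability $1-O(\log n/\sqrt n)$, we thus have $\widehat t_i\le2t_i$ for $i=0$ and all powers of two $i\le n$. By Ky Fan's maximum principle,
$$(j-i)\widehat\kappa_j\le\sum_{l>i}\widehat\kappa_l\le\widehat t_i.$$
Take $i=0$ if $j=1$, and a power of two in $(j/4,j/2]$ otherwise. This gives $\widehat\kappa_j\lesssim j^{-a}$. The proof for $\widehat\Lambda$ is identical. ∎

Let $\widehat P_p^\perp=I-\sum_{j\le p}\widehat\phi_j\otimes\widehat\phi_j$ and $\widehat\Gamma^+_{[p]}=\sum_{j\le p}\widehat\kappa_j^{-1}\widehat\phi_j\otimes\widehat\phi_j$. Define the decreasing function
$$d(p)=p^{-\gamma}+(p^{1-a}/T)^{1/2}.$$

**Lemma 5.** *There are deterministic $\tau_p\asymp p^{-a}$ and random variables $U_p\ge0$ with $EU_p\lesssim1$ such that, on the event of Lemma 4 and for all $p\le m$,*
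$$\|\widehat P_p^\perp(\Gamma+\tau_p)^{1/2}\|^2\le4\tau_p,\qquad\|\widehat\Gamma^+_{[p]}(\Gamma+\tau_p)^{1/2}\|^2\lesssim\widehat\kappa_p^{-1},\tag{9}$$
$$\|\widehat P_p^\perp\Psi\|_{\mathcal S}\le U_p\,d(p).\tag{10}$$

*Proof.* Take $\tau=\tau_p=Mp^{-a}$, with $M$ so large that $\tau\ge\kappa_p$ and $\tau\ge\widehat\kappa_p$ on this event. By (8), the two quantities in (9) are at most $2(\widehat\kappa_{p+1}+\tau)$ and $2(\widehat\kappa_p+\tau)/\widehat\kappa_p^2$. This proves (9).

Let $\Pi$ project onto the eigenfunctions of $\Gamma$ with $\kappa_j\ge2\tau$. These have $j\lesssim p$, and the remaining ones have $j\gtrsim p$. Assumption 3(b) gives
$$\|(I-\Pi)\Psi\|_{\mathcal S}\lesssim p^{-\gamma},\qquad\|\Gamma^{-1/2}\Pi\Psi\|_{\mathcal S}^2\lesssim1+p^{a-2\gamma}.$$
Since $\|\widehat\Gamma^k\widehat P_p^\perp\Gamma^{-k}\Pi\|\le2^{-k}$, telescoping yields
$$\widehat P_p^\perp\Pi=\sum_{k\ge0}\widehat\Gamma^k\widehat P_p^\perp(\Gamma-\widehat\Gamma)\Gamma^{-k-1}\Pi.$$
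Together with (9), this implies
$$\|\widehat P_p^\perp\Pi\Psi\|_{\mathcal S}\le2\sqrt\tau\sum_{k\ge0}\tau^k\big\|(\Gamma+\tau)^{-1/2}(\widehat\Gamma-\Gamma)\Gamma^{-k-1}\Pi\Psi\big\|_{\mathcal S}.$$
By Lemma 2 and Fact 1, the $k$-th norm has expectation at most a constant times $\sqrt{p/n}\,(2\tau)^{-k}\|\Gamma^{-1/2}\Pi\Psi\|_{\mathcal S}$. The right-hand side therefore has expectation at most a constant times
$$(p^{1-a}/n)^{1/2}+(p/n)^{1/2}p^{-\gamma}\lesssim d(p).$$
Adding the bound for $(I-\Pi)\Psi$ proves (10). ∎

### A.4 Proof of Theorem 2

The joint law of the three blocks is within total variation distance $2\varrho(n)$ of the product of their laws. In statements that involve only these blocks, we may therefore treat them as independent. The bounds with $\lesssim$ below hold with probability tending to one. Put $\mu=m^{-c}$. Lemma 4 gives $\widehat\mu\asymp\mu$.

**Step 1: Rank.** By Fact 3, the singular values of $\Gamma\Psi$ are bounded away from zero, and so is the $K$-th singular value of $C=\Gamma\Psi B^*$. Lemma 2 gives $\|\widehat C_2-C\|=O_P(T^{-1/2})$. Hence $\widehat K=K$ with probability tending to one, and then
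$$\|(I-\widehat\Phi\widehat\Phi^*)C\|\le2\|\widehat C_2-C\|.$$
Multiplying on the right by $B(B^*B)^{-1}$ shows that $\|(I-\widehat\Phi\widehat\Phi^*)\Gamma\Psi\|=o_P(1)$. Since also $\|\widehat\Gamma_2-\Gamma\|=o_P(1)$, the matrix $J=\widehat\Phi^*\widehat\Gamma_2\Psi$ satisfies $\|J\|+\|J^{-1}\|\lesssim1$.

**Step 2: Lower bound for $\widehat S$.** Condition on block 1. Its first $m$ eigenfunctions lie in $\overline{\operatorname{Im}\Gamma}$, so the covariance matrix $V_x$ of $x_t$ is invertible. Let $V$ be the covariance of $(x_t,Y_t)$, and let $D=\operatorname{diag}(0,\mu I)$. The operator $V+D$ is injective and differs from $\mu I$ by a compact operator, so it is boundedly invertible.

The ratio $\langle z,Vz\rangle/\langle z,(V+D)z\rangle$ increases with $V$, and $V\preceq2\operatorname{diag}(V_x,\Lambda)$. The min–max principle thus gives
$$\operatorname{tr}V(V+D)^{-1}\le m+2\operatorname{tr}\Lambda(\Lambda+\mu)^{-1}\lesssim m.$$
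Apply Lemma 3 on block 2. Since $u_t$ is uncorrelated with $X_t$, we obtain for all $h\in H$
$$\langle h,(\widehat R+\mu)h\rangle=\min_{g\in\mathbb R^m}\widehat{\operatorname{Var}}_2\big(\langle h,Y\rangle-g'x\big)+\mu\|h\|^2\ge\tfrac12\langle h,(\Sigma+\mu)h\rangle.$$
Consequently,
$$\|(\Sigma+\mu)^{1/2}\widehat W\|_{\mathcal S}^2\lesssim\widehat\delta.\tag{11}$$

**Step 3: Normalization.** Lemma 2 and Fact 1 give
$$\epsilon_T:=\|\widehat{\operatorname{Cov}}_2(X,u)(\Sigma+\mu)^{-1/2}\|_{\mathcal S}=O_P(\sqrt{m/n})=o_P(1).$$
Because $\widehat C_2=\widehat\Gamma_2\Psi B^*+\widehat{\operatorname{Cov}}_2(X,u)$, every $W:\mathbb R^K\to H$ satisfies
$$\|\widetilde B^*W-JB^*W\|\le\epsilon_T\|(\Sigma+\mu)^{1/2}W\|_{\mathcal S}.\tag{12}$$
Taking $W=W_\mu$ and using $\Delta(\mu)\le L$, we get $\widetilde B^*W_\mu=J+o_P(1)$. In particular, $\widetilde B$ has full rank.

**Step 4: Upper bound for $\widehat\delta$.** The filter $\widehat W$ minimizes $\operatorname{tr}(W^*\widehat SW)$ subject to $\widetilde B^*W=I_K$. The filter $W_\mu(\widetilde B^*W_\mu)^{-1}$ satisfies this constraint, so $\widehat\delta\lesssim\operatorname{tr}(W_\mu^*(\widehat R+\mu)W_\mu)$.

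Up to a constant and a linear function of $x_t$, the vector $W_\mu^*Y_t$ equals $W_\mu^*u_t+\Psi^*\widehat P_m^\perp X_t$, where $\widehat P_m^\perp$ is computed on block 1. Therefore
$$E\big[\operatorname{tr}(W_\mu^*(\widehat R+\mu)W_\mu)\mid\text{block 1}\big]\le\Delta(\mu)+\|\Gamma^{1/2}\widehat P_m^\perp\Psi\|_{\mathcal S}^2.$$
By Lemma 5, the last term is at most $4\tau_mU_m^2d(m)^2=O_P(m^{-a-2\gamma}+m^{-2a})$. Assumption 3(c) and Markov's inequality prove part (b).

Finally, (11) and (12) with $W=\widehat W$ give $\|I_K-JA\|\lesssim\epsilon_T\widehat\delta^{1/2}=o_P(1)$. Together with Step 1 and (11), this proves part (a). ∎

### A.5 Proof of Theorem 3

With $\widehat Q=\Psi^*\widehat\Gamma\Psi$, equation (3) gives
$$\widehat\beta^{\,\mathrm{or}}-\beta=\widehat{\operatorname{Cov}}(u,F)\,\widehat Q^{-1}\Psi^*.\tag{13}$$
This is $O_P(T^{-1/2})$ by Lemma 2 and Fact 3.

**Step 1: Error of the directions.** On block 3, equation (7) implies
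$$\widehat\Psi_p-\Psi A=-\widehat P_p^\perp\Psi A+\widehat\Gamma^+_{[p]}\widehat{\operatorname{Cov}}_3(X,\widehat W^*u).$$
Conditionally on blocks 1 and 2, Lemma 2 and Fact 1 give
$$E\big\|(\Gamma+\tau_p)^{-1/2}\widehat{\operatorname{Cov}}_3(X,\widehat W^*u)\big\|_{\mathcal S}\lesssim\big\{p\operatorname{tr}(\widehat W^*\Sigma\widehat W)/n\big\}^{1/2}.$$
Combine this with Lemma 5 and Theorem 2(a). There are $U_p'\ge0$ with $EU'_p\lesssim1$ such that, with probability tending to one,
$$\|\widehat\Psi_p-\Psi A\|_{\mathcal S}\le U_p'\,r(p)\quad\text{for all }p\le m,\qquad r(p):=d(p)+\Big(\frac{\widehat\delta p}{T\widehat\kappa_p}\Big)^{1/2}.\tag{14}$$

**Step 2: The rate.** Since $\nu'\le a+2\gamma$, we have $p_0\le m$. For $p\asymp p_0$ with $p\le m$, Theorem 2(b) gives
$$\frac{\widehat\delta p}{T\widehat\kappa_p}=O_P(m^{-1-\nu'}p^{a+1})=O_P(p^{-2\gamma}).$$
If $\nu'=\min\{\nu,a+2\gamma\}$, then $p^{-\gamma}\asymp m^{-\theta}$. Otherwise $\nu'=2a$ and $2\gamma\ge a$. In that case $\gamma(1+2a)/(2\gamma+a+1)\ge a/2$, so $p^{-\gamma}\lesssim m^{-a/2}$. Because $a>1$ and $p_0$ grows polynomially in $T$, there is $\epsilon>0$ with
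$$r(p)=O_P(m^{-\theta}+T^{-1/2-\epsilon}).\tag{15}$$

**Step 3: The data-driven choice.** By Markov's inequality and a union bound, $\max_{p\in\mathcal G}U'_p\le(\log T)^2$ with probability $1-O(1/\log T)$. Put $\bar d(p)=(\log T)^2d(p)$. Then (14) gives $\|\widehat\Psi_p-\Psi A\|_{\mathcal S}\le\bar d(p)+v(p)$ for all $p\in\mathcal G$. As $\bar d$ decreases and $v$ increases, it follows that $\operatorname{crit}(p)\le2\bar d(p)+2v(p)$.

By its definition, the criterion also satisfies $\|\widehat\Psi_p-\widehat\Psi_{p'}\|_{\mathcal S}\le\operatorname{crit}(p)+\operatorname{crit}(p')$ for all $p,p'\in\mathcal G$. Hence, for every $p\in\mathcal G$,
$$\|\widehat\Psi_{\widehat p}-\Psi A\|_{\mathcal S}\le2\operatorname{crit}(p)+\bar d(p)+v(p)\le5(\log T)^2r(p).$$
Choose $p\in\mathcal G\cap(p_0/2,p_0]$ and apply (15).

**Step 4: From directions to slopes.** We have $\mathcal L(G)=\mathcal L(GA^{-1})$. With probability tending to one, $\|\widehat C\|$, $\|\widehat\Gamma\|$ and $\|\widehat Q^{-1}\|$ are bounded by constants. On this event, $\mathcal L$ is Lipschitz in Hilbert–Schmidt norm on a ball of fixed radius around $\Psi$, with a bounded Lipschitz constant. For $p\in\{p_0,\widehat p\}$, Steps 1–3 show that $\widehat\Psi_pA^{-1}$ lies in this ball with probability tending to one. Thus
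$$\|\widehat\beta_p-\widehat\beta^{\,\mathrm{or}}\|_{\mathcal S}\lesssim\|\widehat\Psi_pA^{-1}-\Psi\|_{\mathcal S}\lesssim\|\widehat\Psi_p-\Psi A\|_{\mathcal S},$$
which proves both parts. ∎

### A.6 Proof of Theorem 4

**Part (a).** Theorem 3(b), equation (13) and Lemma 2 give
$$\sqrt T(\widehat\beta-\beta)=T^{-1/2}\sum_{t=1}^T\chi_t+o_P(1).$$
By Assumption 1, $E\|Z_t\|^4<\infty$, and $(\chi_t)$ is a stationary, ergodic, square-integrable martingale difference sequence. Finite-dimensional projections of the normalized sum are therefore asymptotically normal (Billingsley, 1961). Let $\Pi_k$ project onto the first $k$ elements of an orthonormal basis of the Hilbert–Schmidt operators. Orthogonality of martingale differences gives
$$E\Big\|(I-\Pi_k)T^{-1/2}\sum_t\chi_t\Big\|_{\mathcal S}^2=E\|(I-\Pi_k)\chi_1\|_{\mathcal S}^2.$$
The right-hand side does not depend on $T$ and tends to zero as $k\to\infty$. Weak convergence follows.

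**Part (b).** By Step 4 of Section A.5, $\widehat\Psi(\widehat\Psi^*\widehat\Gamma\widehat\Psi)^{-1}\widehat\Psi^*\to\Psi Q^{-1}\Psi^*$ in probability. The estimator $\widehat\beta$ and the sample means are also consistent. Hence $\|\widehat\chi_t-\chi_t\|_{\mathcal S}\le o_P(1)(1+\|Z_t\|^2)$, with a factor that does not depend on $t$, and so
$$T^{-1}\sum_t\|\widehat\chi_t-\chi_t\|_{\mathcal S}^2=o_P(1).$$
We may thus replace $\widehat\chi_t$ by $\chi_t$ in the multiplier sum. That sum is conditionally Gaussian with covariance $T^{-1}\sum_t\chi_t\otimes\chi_t$. By the ergodic theorem, this covariance converges almost surely in trace norm to the covariance of $\mathbb G$. The conditional law of the multiplier sum therefore converges weakly, in probability, to the law of $\mathbb G$.

A continuous seminorm of a centered Gaussian element has a continuous distribution function unless it vanishes almost surely (Tsirelson, 1975). The conditional distribution function of the multiplier statistic and the distribution function of $\sqrt T|\widehat\beta-\beta|_\circ$ thus converge uniformly to the same continuous limit. This proves the claim. ∎

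### A.7 Proof of Theorem 5

**Step 1: Upper bound.** Theorem 3(a) gives $\mathcal R_T=O\big((T/m)^\theta T^{-\min\{1/2,\theta\}}\big)$ for every admissible sequence $m$. If $T^{\min\{1/2,\theta\}}\mathcal R_T$ were unbounded, we could let $T/m$ diverge slowly enough to contradict this bound.

**Step 2: A Gaussian family.** Fix orthonormal bases $(\phi_j)_{j\ge1}$ and $(h_k)_{k\ge0}$ of $H$, and put $N=2T+2$. Let $X_t$ be i.i.d. centered Gaussian with eigenpairs $(j^{-a},\phi_j)$. Let $\xi_{kt}$ be independent standard normal variables, independent of the regressors. For $g\in H$ and $z\in\mathbb R^N$, let $P_{g,z}$ be the law under which
$$Y_t=\Big(\langle g,X_t\rangle+N^{-\nu/2}\sum_{k=1}^Nz_k\xi_{kt}\Big)h_0+\sum_{k\ge1}k^{-c/2}\xi_{kt}h_k.$$
Here $\beta=h_0\otimes g$. We claim that, for large $L$ not depending on $T$, we have $P_{g,z}\in\mathcal P$ whenever
$$\|z\|\le2,\qquad\langle g,\phi_1\rangle=1,\qquad\sum_{j\ge2}j^{2\gamma}\langle g,\phi_j\rangle^2\le4^{\gamma+1}.\tag{16}$$
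Assumptions 1, 3(a) and 3(b) are immediate. The positive eigenvalues of $\Sigma$ are those of $\operatorname{diag}(k^{-c})+N^{-\nu}zz'$, with $z$ padded by zeros. By interlacing, $1\le\sigma_1\le5$ and $k^{-c}\le\sigma_k\le(k-1)^{-c}$ for $k\ge2$. This verifies Assumption 2.

For Assumption 3(c), note that $b_1=\|g\|h_0$ with $\|g\|\ge1$. Hence $\Delta(\mu)\le\langle h,(\Sigma+\mu)h\rangle$ for every $h$ with $\langle h,h_0\rangle=1$. We use the two choices
$$h=h_0\qquad\text{and}\qquad h=h_0-N^{-\nu/2}\sum_{k=1}^Nz_kk^{c/2}h_k.$$
The second one annihilates the error. Together they give
$$\Delta(\mu)\le\mu+4N^{-\nu}\min\{1,\mu N^c\}\le\mu+4\mu^{\nu/c}\le5\mu^{\nu/c}\qquad\text{for }\mu\le1,$$
which proves the claim.

Any estimator $\widetilde\beta$ yields $\widetilde g=\widetilde\beta^*h_0$ with $\|\widetilde g-g\|\le\|\widetilde\beta-\beta\|_{\mathcal S}$. Steps 3 and 4 bound the error of $\widetilde g$ from below.

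**Step 3: The term $T^{-\gamma(1+\nu)/(2\gamma+a+1)}$.** Put $p=\lceil(TN^\nu)^{1/(2\gamma+a+1)}\rceil$ and $\eta=p^{-\gamma-1/2}/10$. For large $T$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides a set $\mathcal W\subset\{-1,1\}^p$ with at least $2^{p/8}$ elements and pairwise Hamming distances at least $p/8$. For $w\in\mathcal W$, let
$$g_w=\phi_1+\eta\sum_{j=1}^pw_j\phi_{p+j}.$$
These functions satisfy the conditions on $g$ in (16), and they are at least $\eta\sqrt{p/2}$ apart.

Let $\overline P_w$ be the mixture of the sample laws $P_{g_w,z}$ over $z\sim\mathcal N(0,I_N/N)$. The sample is equivalent to the regressors, the variables $\xi_{kt}$, and the vector $y=(\langle Y_t,h_0\rangle)_{t\le T}$. The law of the first two does not depend on $w$. Given them, $y$ is Gaussian under $\overline P_w$, with mean $(\langle g_w,X_t\rangle)_{t\le T}$ and covariance $N^{-\nu-1}\Xi\Xi'$. Here $\Xi$ is the $T\times N$ matrix of the $\xi_{kt}$ with $k\le N$.

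The inverse Wishart mean is $E(\Xi\Xi')^{-1}=I_T/(N-T-1)=2I_T/N$. Since $\Xi$ is independent of the regressors,
$$\operatorname{KL}(\overline P_w,\overline P_{w'})=N^\nu T\|\Gamma^{1/2}(g_w-g_{w'})\|^2\le4N^\nu T\eta^2p^{1-a}\le p/25.$$
Fano's inequality gives, for large $T$,
$$\max_{w\in\mathcal W}\overline P_w\big(\|\widetilde g-g_w\|\ge\eta\sqrt{p/8}\big)\ge1-\frac{p/25+\log2}{(p/8)\log2}\ge\frac12.$$
The prior probability of $\|z\|>2$ tends to zero. Hence, under some $P_{g_w,z}\in\mathcal P$, the same event has probability at least $\frac13$. Finally, $\eta\sqrt p\asymp T^{-\gamma(1+\nu)/(2\gamma+a+1)}$.

**Step 4: The term $T^{-\gamma}$.** Take $z=0$ and
$$g=\phi_1+N^{-\gamma-1/2}\sum_{j=1}^Nw_j\phi_{N+j},\qquad w\sim\mathcal N(0,I_N).$$
Condition (16) holds with prior probability tending to one. Given the regressors, the data reveal only $T$ linear functionals of $w$. The component of $w$ in their common null space, of dimension at least $N/2$, is therefore standard normal under the posterior. A shift makes the norm of a standard normal vector stochastically larger. Thus $\|\widetilde g-g\|\ge N^{-\gamma}/2$ with prior-averaged probability tending to one, uniformly over estimators. For large $T$, this event has probability at least $\frac13$ under some $P_{g,0}\in\mathcal P$.

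**Step 5: The term $T^{-1/2}$.** Keep the regressors and the errors with $z=0$, and take $\beta=(h_0+xh_1)\otimes\phi_1$ with $x\in\{0,\frac12T^{-1/2}\}$. The filter $h_0$ shows that $\Delta(\mu)\le\mu$, so both laws lie in $\mathcal P$. Their Kullback–Leibler divergence is $\frac18$, so their total variation distance is at most $\frac14$. Under one of them, the error is at least $\frac14T^{-1/2}$ with probability at least $\frac38$. Steps 1–5 prove part (a).

**Step 6: The boundary.** If $\theta>1/2$, Theorem 3(b) shows that $\widehat\beta$ has the property in part (b). If $\theta<1/2$, an estimator with this property would be uniformly root-$T$ consistent, contradicting part (a).

Now let $\theta=1/2$, which forces $\nu>0$. For the laws in Steps 3 and 4, $\operatorname{Var}\langle h_0,u_t\rangle\le4N^{-\nu}\to0$. By (13) and Lemma 2,
$$\|(\widehat\beta^{\,\mathrm{or}})^*h_0-g\|=O_P(T^{-1/2}N^{-\nu/2})=o_P(T^{-1/2})$$
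uniformly over these laws. An estimator with the property in part (b) would thus satisfy $\|\widetilde g-g\|=o_P(T^{-1/2})$ uniformly over them. But one of Steps 3 and 4 gives a lower bound of order $T^{-\theta}=T^{-1/2}$ with probability at least $\frac13$. This contradiction, together with (6), proves part (b). ∎
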